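# The Price of an Inexact LMO: Precision Sets the Convergence Exponent of Muon-Type Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon and its relatives access the geometry of the parameter space through an approximate Linear Minimization Oracle (LMO). Shulgin et al. (2025) showed that, on smooth non-convex problems, an additive oracle error $\delta<1$ costs only a constant factor. We prove that on convex problems it determines the *exponent* of the rate.

First, every precision $\delta<1$ suffices for polynomial acceleration in every norm equivalent to a uniformly convex one, without a mirror map. Second, for the spectral norm on matrices with $r$ rows and fixed $\delta>0$, the best $K$-step rate of a Muon-type method is $K^{-1-\Theta(1/\log r)}$, up to a logarithm and for horizons up to $2^{\lfloor\sqrt r\rfloor}$. On Lipschitz objectives these methods need $r^{\Theta(\log(1/\varepsilon))}$ gradients, whereas $O(r/\varepsilon^2)$ suffice with an exact oracle. Third, for an unknown inner-product norm whose oracle also reports a scale, we determine the deterministic, stochastic and nonsmooth exponents exactly, over all randomized algorithms. The optimal sample complexity moves continuously from $\varepsilon^{-2}$ to $\varepsilon^{-3}$ as $\delta$ goes from $0$ to $1$.

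## 1 Introduction

The Muon optimizer (Jordan et al., 2024) moves along the polar factor of a momentum matrix. This is an LMO call over the spectral-norm ball, and other norms give a whole family of optimizers (Bernstein and Newhouse, 2024; Pethick et al., 2025; Kovalev, 2025). Implementations approximate the oracle. Shulgin et al. (2025) modeled the approximation as an arbitrary error of norm at most $\delta$. They obtained the usual non-convex rates with constants depending on $\delta$. By optimizing their upper bound, they also found that a coarser oracle calls for a shorter momentum memory.

Their analysis concerns one method, and it uses each oracle answer for a single descent step. The fast methods of convex optimization work differently. Acceleration, optimal averaging of noise and nonsmooth convergence all rely on cancellations across many steps, and oracle errors need not cancel. This leaves a basic question: *what is the best that any method can do with an LMO of fixed precision?*

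We answer it through one number $\beta\in(0,1]$. Let $R$ bound the distance to a solution and $\sigma^2$ the gradient variance. For an $L$-smooth or $G$-Lipschitz convex objective, our rates take the form

$$
\frac{LR^2}{K^{1+\beta}}+\frac{(G+\sigma)R}{K^{\beta/2}} .
$$

Steepest descent corresponds to $\beta=0$, and the optimal Euclidean methods to $\beta=1$. We study how $\beta$ depends on the norm and on $\delta$.

### 1.1 Contributions

- **Acceleration at every precision.** A dyadic momentum rule attains a dimension-free $\beta>0$ for every $\delta<1$, in every norm equivalent to a uniformly convex one (Theorem 1). It makes at most two LMO calls per gradient on average.

- **The order of the exponent for Muon.** For the spectral norm and $1/r\le\delta\le1/2$, the best exponent of a Muon-type method has order $\log(1/\delta)/\log r$ (Theorem 2 and Corollary 2). On Lipschitz objectives, exact and inexact orthogonalization are separated superpolynomially.

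- **Exact minimax complexity.** For inner-product norms with a calibrated oracle, $\beta=\frac2\pi\arccos\delta$ (Theorems 3 and 4). The upper bound covers general convex objectives, and the lower bound covers all randomized algorithms. They match up to constants depending only on $\delta$, including in the stochastic term.

- **An optimal coupling of momentum and precision.** The optimal method applies a power-law momentum filter twice, once before the LMO and once after it. The power is set by $\delta$.

### 1.2 Related work

The closest work is Shulgin et al. (2025), whose error model we adopt. Kim and Oh (2026) bound the error produced by Newton–Schulz steps, and Qian and Richtárik (2026) treat degenerate inputs. Gonon et al. (2026) and Li and Tsuchiya (2026) show that the particular errors of Newton–Schulz can help. These works analyze specific methods, whereas we optimize over methods.

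Kovalev (2025) obtains $\tilde O(\varepsilon^{-3})$ sample complexity for exact LMO methods on star-convex problems. Parshakova et al. (2026) show that Muon can fail on convex Lipschitz functions and repair it by error feedback. Lai et al. (2026) show that unrestricted first-order methods have complexity of order $rG^2R^2/\varepsilon^2$ in spectral geometry on sufficiently wide matrices. Guzmán and Nemirovski (2015) prove lower bounds for smooth problems when the dimension exceeds the horizon. Our spectral lower bound persists far beyond $K=r$, where their obstruction ends.

For an inner-product norm, an inexact LMO is a variable preconditioner, a classical subject for linear systems (Golub and Ye, 1999; Notay, 2000; Knyazev and Lashuk, 2007). Relative gradient error is a related model in which the method cannot choose the vector that is corrupted. There, Kornilov et al. (2023) retain acceleration for errors of order $1/K$.

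Our proofs borrow several ideas.

- Lemma 1 follows Lan (2012).
- Dyadic halving in uniformly convex spaces goes back to the estimates for basic sequences of Gurarii and Gurarii (1971) and James (1972).
- Tree and square-root factorizations of running sums are used in private counting (Dwork et al., 2010; Fichtenberger et al., 2023).
- The frequency-domain argument is an integral quadratic constraint (Lessard et al., 2016). Trading fractional order for phase margin goes back to Bode (1945).
- The weight in Lemma 3 is the one behind the conditional basis of Babenko (1948).
- The lower bounds use smoothed maxima (Guzmán and Nemirovski, 2015), random rotations (Woodworth and Srebro, 2016) and probabilistic zero-chains (Arjevani et al., 2023).

## 2 From Single Steps to Long Memory

**The inexact oracle.** Let $(\mathcal X,\|\cdot\|)$ be a finite-dimensional normed space with dual norm $\|\cdot\|_\star$. An exact LMO maps $m$ to some $d\in\arg\min_{\|d\|\le1}\langle m,d\rangle$. For the spectral norm we take $d=-\operatorname{polar}(m)$, defined by the compact SVD.

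**Assumption 1 (Inexact LMO).** On input $m\neq0$, the oracle returns $\hat d$ with $\|\hat d-d\|\le\delta<1$. On input $0$ it returns $0$. The errors may depend on the entire past.

**The objective.** We write $\nabla f(x)$ for a selected subgradient.

**Assumption 2.** The function $f$ is convex, it has a minimizer $x^*$ with $\|x^0-x^*\|\le R$, and for all $x,y$,
$$
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2+2G\|y-x\|.
$$

This covers $L$-smooth functions (take $G=0$) and $G$-Lipschitz functions (take $L=0$). We put $f^*=f(x^*)$.

**Assumption 3.** Conditionally on the past, a stochastic gradient $g$ at $x$ satisfies $\mathbb E g=\nabla f(x)$ and $\mathbb E\|g-\nabla f(x)\|_\star^2\le\sigma^2$.

**Momentum rules.** A *momentum rule* reads dual vectors $h^1,\dots,h^K$ and may call the LMO. It outputs a prediction $\bar q^k$ before reading $h^k$, and a corrected vector $q^k$ afterwards. The rule has *exponent $\beta$ and constant $c$* if, for all inputs and all admissible oracle errors,

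$$
-\sum_{k=1}^K\langle h^k,q^k\rangle\ \ge\ \frac{c}{K^{1-\beta}}\Big\|\sum_{k=1}^Kh^k\Big\|_\star^2+c\sum_{k=1}^K\|q^k-\bar q^k\|^2. \tag{1}
$$

Both of our methods place such a rule inside the same loop.

> **Algorithm 1: Accelerated inexact LMO method**
>
> For $k=1,\dots,K$, with $\alpha_k=2/(k+1)$:
> 1. Set $y^k=(1-\alpha_k)x^{k-1}+\alpha_k(x^0+\gamma\bar q^k)$.
> 2. Draw a stochastic gradient $g^k$ at $y^k$ and pass $h^k=kg^k$ to the rule.
> 3. Set $x^k=(1-\alpha_k)x^{k-1}+\alpha_k(x^0+\gamma q^k)$.

**Lemma 1.** *Suppose Assumptions 2 and 3 and inequality (1) hold. With $\gamma=\min\big\{\frac c{2L},\frac{R}{(2G+\sigma)K^{1+\beta/2}}\big\}$, Algorithm 1 satisfies*

$$
\mathbb Ef(x^K)-f^*\le\frac{LR^2}{c^2K^{1+\beta}}+\frac{3(G+\sigma)R}{cK^{\beta/2}}. \tag{2}
$$

All proofs are in Appendix A.

## 3 Main Theoretical Results

We begin with general norms, then turn to the spectral norm, and finish with exact exponents for inner-product norms.

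### 3.1 General norms

**Assumption 4.** There are $D,\kappa\ge1$ and a norm $|\cdot|$ with $\|m\|_\star/D\le|m|\le\|m\|_\star$ such that, for all dual vectors $u,w$,
$$
\|w\|_\star^2\le\kappa\Big(\frac{|u+w|^2+|u-w|^2}2-|u|^2\Big)+\frac{(1-\delta)^2}{72}\|u\|_\star^2 .
$$

The auxiliary norm appears only in the analysis.

Given the oracle's answer $\hat d$ at $m$, put $v(m)=-\langle m,\hat d\rangle\,\hat d$. A *dyadic block* is a set $I=\{i2^j+1,\dots,(i+1)2^j\}$, and $h_I$ denotes the average of the $h^k$ over $I$. Let $\mathcal B_k$ be the partition of $\{1,\dots,k-1\}$ into maximal dyadic blocks. The *dyadic rule* is

$$
\bar q^k=8(2^\beta-1)\sum_{I\in\mathcal B_k}(\#I)^\beta\,v(h_I),\qquad q^k=\bar q^k+v(h^k). \tag{3}
$$

Each $v(h_I)$ is computed once and then reused. The rule therefore makes at most $2K$ oracle calls and stores $O(\log K)$ vectors.

**Theorem 1 (General Result).** *Suppose Assumptions 1 and 4 hold and $K$ is a power of two. Then rule (3) satisfies (1) with*
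$$
\beta=\log_2\Big(1+\frac{(1-\delta)^2}{72\kappa}\Big),\qquad c=\frac{(1-\delta)^2}{8D^2}.
$$

**Commentary on the proof.** The answer computed on one block is used throughout the next. If the two block averages are close, even a crude answer makes progress. If they are far apart, uniform convexity makes their joint average shorter. Either outcome gains a constant factor at each of the $\log_2K$ scales.

**Corollary 1.** *For every $\delta<1$, bound (2) holds in each of the following cases.*

1. *The dual norm is within a factor $D$ of a uniformly convex norm. Then $\beta,c>0$ depend only on $\delta$, $D$ and the modulus of convexity.*
2. *The norm is Schatten-$p$ with $2\le p<\infty$. Then one may take $D=1$ and $\kappa=p-1$.*
3. *The norm is the spectral norm on $\mathbb R^{r\times n}$. Then one may take $D=2$ and $\kappa=4\log_2(2r)$.*

The proofs do not use finite dimension. If a Banach space has an equivalent uniformly convex norm, so does its dual (Enflo, 1972). Case 1 therefore covers every such space.

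### 3.2 Spectral norm

Corollary 1 gives an exponent of order $1/\log r$ for Muon's geometry. We now show that this order is optimal within a broad class of methods.

**Definition 1.** A method on $\mathbb R^{r\times n}$, started at $x^0=0$, is of *Muon type* if:

- every LMO input has the form $\sum_jA_jg^j$, where the $g^j$ are the gradients received so far and $A_j\in\mathbb R^{r\times r}$;
- every gradient query, and the final output, is a linear combination of earlier LMO outputs.

All coefficients may be random and adaptive, and the number of LMO calls is unrestricted.

The class allows arbitrary momentum before and after orthogonalization, weight decay, extrapolation, averaging, restarts and left preconditioning of the input. It contains the method of Shulgin et al. (2025), and Algorithm 1 with rule (3).

**Theorem 2 (Lower Bound for Muon).** *Let $r\ge4$ and $0<\delta<1$, and put*
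$$
B=\lfloor\sqrt r\rfloor,\qquad\bar\beta=\frac{2\log(2/\delta)}{\log B}.
$$
*Let $T,n$ be integers with $2\le T\le B^B$ and $n\ge2BT$. There is a deterministic spectral-norm oracle satisfying Assumption 1 for which the following hold.*

1. *On some convex $G$-Lipschitz function with $\|x^*\|\le R$, every Muon-type method using at most $T/2$ exact subgradients has expected error at least $GR/(16T^{\bar\beta/2})$.*
2. *On some convex $L$-smooth function with $\|x^*\|\le R$, with gradients satisfying Assumption 3, every Muon-type method using $N$ gradients has expected error at least*
$$
\varepsilon_T=\frac{LR^2}{512\,T^{1+\bar\beta}\log_2T}\qquad\text{whenever}\qquad N\le\frac T2+\frac{\sigma^2R^2\,T^{1-\bar\beta}}{512\,\varepsilon_T^2}.
$$

**Corollary 2.** *For Muon-type methods with $r\ge4$, in the worst case over $n$:*

1. *If $1/r\le\delta\le1/2$, some method satisfies (2) with an absolute constant $c$, with $R/\sqrt\delta$ in place of $R$, and with $\beta=\Omega(\log(1/\delta)/\log r)$. This matches $\bar\beta$ up to an absolute factor.*
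2. *Fix $\delta\in(0,1)$ and let $64/\delta\le GR/\varepsilon\le2^{\sqrt r}$. Reaching error $\varepsilon$ on convex $G$-Lipschitz functions takes $r^{\Theta(\log(GR/\varepsilon))}$ subgradients. The implied constants depend only on $\delta$.*
3. *If $\delta=0$, then $O(rG^2R^2/\varepsilon^2)$ subgradients suffice for the same task.*

Any fixed error thus turns a polynomial complexity into a quasi-polynomial one. An exponent independent of the rank requires $\delta\le r^{-\Omega(1)}$.

For fixed $\delta$, Theorems 1 and 2 also give the smooth rate $K^{-1-\Theta(1/\log r)}$, up to a logarithm and within the range of Theorem 2. A minibatch of size $b$ has nuclear-norm variance at most $r\sigma^2/b$. Hence the stochastic complexity scales as $\varepsilon^{-3+\Theta(1/\log r)}$, up to logarithms and a factor $r$.

The method in part 1 uses spectral projectors, so it serves only to show that Theorem 2 is tight in $\delta$. The statements for fixed $\delta$ use rule (3) alone.

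### 3.3 Inner-product norms

Now let $\|x\|^2=x^\top Hx$ on $\mathbb R^n$, where $H\succ0$ is unknown to the method. To identify the exact exponent, we let the oracle report a scale.

**Assumption 5 (Calibration).** Along with $\hat d$, the oracle returns a scalar $s$ with $\big\|s\hat d-\|m\|_\star d\big\|\le\delta\|m\|_\star$.

Under Assumption 1, a single norm evaluation provides such a scalar. One can take $s=\|m\|_\star$, or take $s=-\langle m,\hat d\rangle/\|\hat d\|^2$, which minimizes the left side.

For $0<\delta<1$, define

$$
\beta=\frac2\pi\arccos\delta,\qquad\rho=1-\frac1K,\qquad\sum_{j\ge0}b_jz^j=(1-\rho z)^{-\beta/2}. \tag{4}
$$

The *split rule* applies this filter on both sides of the oracle. Starting from $q^0=0$, it sets

$$
m^k=\sum_{j=1}^kb_{k-j}h^j,\qquad(\hat d^k,s_k)=\mathrm{LMO}(m^k),\qquad q^k=\sum_{j=1}^kb_{k-j}\,s_j\hat d^j,\qquad\bar q^k=q^{k-1}. \tag{5}
$$

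**Theorem 3 (Split Momentum).** *For an inner-product norm under Assumption 5, rule (5) satisfies (1) with $\beta=\frac2\pi\arccos\delta$ and $c=(1-\delta)/64$.*

**Commentary on the proof.** When the two filters are equal, their magnitudes cancel in the left side of (1). What remains is a phase shift of at most $\beta\pi/2$. The oracle adds an angle of at most $\arcsin\delta$, and (4) makes the two angles sum to $\pi/2$.

The matching lower bound places no restriction on how an algorithm forms its queries or its output.

**Theorem 4 (Minimax Complexity).** *Fix $\delta\in(0,1)$ and let $\beta=\frac2\pi\arccos\delta$. Consider randomized algorithms that access an unknown inner-product norm through Assumptions 1 and 5. Allow any finite budget of LMO calls that does not depend on the dimension. In the worst case over dimensions, the number of gradients needed for expected error $\varepsilon$ is as follows.*

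1. *For convex $L$-smooth functions with $\|x^0-x^*\|\le R$, under Assumption 3 and for $\varepsilon\le c_\delta LR^2$, it is*
$$
\Theta\left(\Big(\frac{LR^2}\varepsilon\Big)^{\frac1{1+\beta}}+\frac{\sigma^2R^2}{\varepsilon^2}\Big(\frac{LR^2}\varepsilon\Big)^{\frac{1-\beta}{1+\beta}}\right).
$$
2. *For convex $G$-Lipschitz functions with $\|x^0-x^*\|\le R$, with exact subgradients and for $\varepsilon\le c_\delta GR$, it is $\Theta\big((GR/\varepsilon)^{2/\beta}\big)$.*

*Here $c_\delta>0$ and the implied constants depend only on $\delta$. The upper bounds use at most one LMO call per gradient.*

| $\delta$ | Smooth rate | Smooth stochastic complexity | Lipschitz complexity |
|---|---|---|---|
| $\to0$ | $K^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| $1/2$ | $K^{-5/3}$ | $\varepsilon^{-11/5}$ | $\varepsilon^{-3}$ |
| $\sqrt3/2$ | $K^{-4/3}$ | $\varepsilon^{-5/2}$ | $\varepsilon^{-6}$ |
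| $\to1$ | $K^{-1}$ | $\varepsilon^{-3}$ | exponent $\to\infty$ |

An error in the geometry therefore has a statistical price. The gradients are unbiased, yet every $\delta>0$ rules out the classical $\varepsilon^{-2}$ sample complexity. Extra LMO calls do not restore it.

The optimal weights behave like $b_j\asymp j^{\beta/2-1}$ for $1\le j\le K$, so they decay faster as $\delta$ grows. This gives a minimax counterpart to the co-tuning principle of Shulgin et al. (2025).

## 4 Conclusion

On convex problems, the precision of the LMO sets the convergence exponent. Any precision below one allows acceleration in uniformly convex geometry. For Muon-type methods the attainable exponent has order $\log(1/\delta)/\log r$, and for inner-product norms it equals $\frac2\pi\arccos\delta$.

These are worst-case results for the additive error model, and we claim no practical speedup. The errors in Theorem 2 leave the row space of the input, which Newton–Schulz in exact arithmetic never does. Better guarantees for Muon must therefore use such structure or leave the class of Definition 1, as error feedback does. Theorem 4 does cover error feedback, but it relies on the norm being unknown. The sharp constant in the spectral exponent, and the exact inner-product exponent without calibration, remain open.

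## Appendix A. Proofs

We use the following inequality of Ball, Carlen and Lieb (1994). For $p\ge2$ and $p'=p/(p-1)$, the Schatten norm, and hence the vector norm, satisfies

$$
\frac{\|u+w\|_{p'}^2+\|u-w\|_{p'}^2}2\ge\|u\|_{p'}^2+\frac{\|w\|_{p'}^2}{p-1}. \tag{6}
$$

### A.1 Proof of Lemma 1

Put $A_k=k(k+1)/2$, $\Delta_k=\|q^k-\bar q^k\|$ and $\xi^k=g^k-\nabla f(y^k)$. Then
$$
A_k\alpha_k=k,\qquad A_k\alpha_k^2\le2,\qquad\|x^k-y^k\|=\alpha_k\gamma\Delta_k .
$$
Let $\ell_k\le f$ be the linearization of $f$ at $y^k$. Assumption 2 gives
$$
A_kf(x^k)\le A_{k-1}\ell_k(x^{k-1})+k\,\ell_k(x^0+\gamma q^k)+L\gamma^2\Delta_k^2+2Gk\gamma\Delta_k .
$$
Since $\ell_k(x^*)\le f^*$,
$$
k\,\ell_k(x^0+\gamma q^k)\le kf^*+\langle h^k,x^0+\gamma q^k-x^*\rangle-k\langle\xi^k,x^0+\gamma\bar q^k-x^*\rangle+k\gamma\|\xi^k\|_\star\Delta_k .
$$
The third term on the right has mean zero, because $\bar q^k$ is fixed before $g^k$ is drawn.

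Let $S=\sum_kh^k$. Summing over $k$, and using (1) and $L\gamma\le c/2$, we get
$$
\begin{aligned}
A_K\big(\mathbb Ef(x^K)-f^*\big)
&\le\mathbb E\Big[R\|S\|_\star-\frac{c\gamma\|S\|_\star^2}{K^{1-\beta}}+\gamma\sum_k\Big(k(2G+\|\xi^k\|_\star)\Delta_k-\frac c2\Delta_k^2\Big)\Big]\\
&\le\frac{R^2K^{1-\beta}}{4c\gamma}+\frac{\gamma K^3(2G+\sigma)^2}{2c}.
\end{aligned}
$$
Substituting $\gamma$ and using $A_K\ge K^2/2$ gives (2). ∎

### A.2 General norms

#### Proof of Theorem 1

Write $t(m)=-\langle m,\hat d\rangle$. Assumption 1 implies
$$
t(m)\ge(1-\delta)\|m\|_\star,\qquad-\langle m,v(m)\rangle=t(m)^2,\qquad\|v(m)\|\le2t(m).
$$

**Two adjacent blocks.** Let $a=u+w$, $b=u-w$ and $t=t(a)$. Since $\|a\|_\star^2\ge\frac12\|u\|_\star^2-\|w\|_\star^2$,
$$
-\langle b,v(a)\rangle\ge t^2-4t\|w\|_\star\ge\frac{t^2}2-8\|w\|_\star^2\ge\frac{(1-\delta)^2}4\|u\|_\star^2-9\|w\|_\star^2 .
$$
Apply Assumption 4, then $\|u\|_\star\ge|u|$ and the definition of $\beta$. This yields

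$$
-\langle b,v(a)\rangle\ge9\kappa\Big(2^\beta\Big|\frac{a+b}2\Big|^2-\frac{|a|^2+|b|^2}2\Big). \tag{7}
$$

**Summing over scales.** Let $K=2^J$, and define $E_j=\sum_{\#I=2^j}2^j|h_I|^2$ over the dyadic blocks in $\{1,\dots,K\}$.

A block belongs to $\mathcal B_k$ exactly when it is the left half of a block whose right half contains $k$. Apply (7) to the averages over each such pair of halves. Since $8(2^\beta-1)\cdot9\kappa=(1-\delta)^2$,
$$
-\sum_k\langle h^k,\bar q^k\rangle\ge\frac{(1-\delta)^2}2\sum_{j=0}^{J-1}2^{j\beta}\big(2^\beta E_{j+1}-E_j\big)=\frac{(1-\delta)^2}2\big(K^\beta E_J-E_0\big).
$$

**Combining the bounds.** With $S=\sum_kh^k$, we have $E_J\ge\|S\|_\star^2/(D^2K)$ and $(1-\delta)^2E_0\le\sum_kt(h^k)^2$. Adding the terms $-\langle h^k,v(h^k)\rangle=t(h^k)^2$ gives
$$
-\sum_k\langle h^k,q^k\rangle\ge\frac{(1-\delta)^2}{2D^2K^{1-\beta}}\|S\|_\star^2+\frac12\sum_kt(h^k)^2 .
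$$
Finally, $\|q^k-\bar q^k\|\le2t(h^k)$, which proves (1). ∎

#### Proof of Corollary 1

For case 1, let $|\cdot|$ be the uniformly convex norm, and let $\Gamma\ge0$ be the bracket in Assumption 4. That assumption is trivial unless $|w|>\theta|u|$, where $\theta=(1-\delta)/(9D)$.

In the remaining case, scale so that $\max\{|u+w|,|u-w|\}=1$. Then $\theta/(1+\theta)\le|w|\le1$. The triangle inequality gives $\Gamma\ge\frac14(|u+w|-|u-w|)^2$. A sufficiently small $\Gamma$ would therefore force both $|u\pm w|$, and then $|u|$, to be close to $1$. This contradicts uniform convexity, since $|w|\ge\theta/(1+\theta)$.

Hence $\Gamma\ge\mu$ for some $\mu\in(0,1]$ depending only on $\theta$ and the modulus. Take $\kappa=D^2/\mu$.

Case 2 is (6). For case 3, take $|\cdot|=\|\cdot\|_{p'}$ with $p=\log_2(4r)$. The nuclear norm satisfies $|m|\le\|m\|_\star\le r^{1/p}|m|\le2|m|$, so (6) gives $\kappa=4(p-1)$. ∎

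### A.3 Spectral norm

#### Proof of Theorem 2

**A tree of matrices.** Let $J=\lceil\log_BT\rceil\le B$ and $\omega=\delta/2$. Take a complete ordered $B$-ary tree of height $J$ and number its leaves from left to right. Write $a_j(t)$ for the ancestor of leaf $t$ at height $j$, so that $a_0(t)$ is the leaf itself.

Give each non-root node its own column. Assign its row according to the pair (height, position among siblings), with different rows for different pairs. This uses $BJ\le r$ rows and at most $2BT$ columns. Let $E_a$ be the matrix unit of node $a$, and set
$$
W_t=\sum_{j=0}^{J-1}\omega^jE_{a_j(t)},\qquad x^\circ=\omega^{1-J}\sum_{\operatorname{height}(a)=J-1}E_a .
$$
Then $\|W_t\|_\star\le2$ and $\langle W_t,x^\circ\rangle=1$ for all $t$. Moreover, $\|x^\circ\|=\omega^{1-J}\le T^{\bar\beta/2}$.

**The oracle.** Given $m\ne0$, let $t$ be the least index such that every nonzero column of $m$ belongs to an ancestor of one of the leaves $1,\dots,t$. If there is no such index, answer exactly.

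The matrix $d=-\operatorname{polar}(m)$ vanishes on every column on which $m$ vanishes. Let $\mathcal S_j$ be the set of later siblings of $a_j(t)$. The oracle returns
$$
\hat d=d-\sum_{j=0}^{J-1}c_j\sum_{a\in\mathcal S_j}E_a,\qquad c_j=\sum_{i=j+1}^{J-1}\omega^{i-j}\langle E_{a_i(t)},d\rangle .
$$
The matrix units in this correction occupy distinct rows and distinct columns. Hence
$$
\|\hat d-d\|\le\max_j|c_j|\le\frac{\omega}{1-\omega}\le\delta .
$$

Let $t'>t$, and let $j$ be the greatest height with $a_j(t')\ne a_j(t)$. Then $a_j(t')\in\mathcal S_j$, and no other ancestor of $t'$ is corrected. Also, $d$ vanishes on the columns of the ancestors of $t'$ at heights at most $j$. Therefore

$$
\langle W_{t'},\hat d\rangle=\sum_{i=j+1}^{J-1}\omega^i\langle E_{a_i(t)},d\rangle-\omega^jc_j=0\qquad\text{for all }t'>t. \tag{8}
$$

**The function.** Let $p=1+\log_2T$ and $\xi_t=\langle W_t,x\rangle$, and define
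$$
F(x)=\max_{s\in\mathbb R_+^T,\ \|s\|_1\le1}\Big\{\sum_{t=1}^Ts_t\Big(1-\frac t{2T}-\xi_t\Big)-\frac{\|s\|_{p'}^2}{8T}\Big\}.
$$
The function $F$ is convex and nonnegative, and $F(x^\circ)=0$. Its gradient is $-\sum_ts_tW_t$ at the maximizing $s$, so $F$ is $2$-Lipschitz. If $\xi_T=0$, the choice $s=e_T$ shows that $F(x)\ge1/4$.

By (6) and $\|s\|_1\le2\|s\|_{p'}$, the penalty is $1/(16T\log_2T)$-strongly convex in $\ell_1$. Since $\|\xi\|_\infty\le2\|x\|$, the function $F$ is $64T\log_2T$-smooth.

Let $t(x)$ be the largest $t\le T$ with $\xi_t\ne0$, or $0$ if there is none. The maximizer satisfies $s_i=0$ for all $i>t(x)+1$. Indeed, moving mass from such an $i$ to $t(x)+1$ increases the linear term at rate at least $1/(2T)$. It increases the penalty at rate at most $1/(4T)$.

To form a stochastic gradient, multiply the term with index $t(x)+1$, if present, by $\zeta/\eta$. Here $\zeta$ is an independent Bernoulli variable with mean $\eta$. The result is unbiased and has variance at most $4(1/\eta-1)$.

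**Progress.** We claim that after $k$ successful coins, all gradients lie in the span of $W_1,\dots,W_k$. If this holds, every LMO input is supported on the columns of these matrices. By (8), the next query satisfies $t(x)\le k$, so $W_{k+1}$ can appear only with another success. This proves the claim by induction.

If $N\le T/(2\eta)$, Markov's inequality shows that fewer than $T$ coins succeed with probability at least $1/2$. The output then has $\xi_T=0$. Its expected error is therefore at least $1/8$.

**Scaling.** Put $\ell=RT^{-\bar\beta/2}$. For part 1, take $f(x)=\frac12G\ell F(x/\ell)$ and $\eta=1$. For part 2, take $f(x)=8\varepsilon_TF(x/\ell)$, which is $L$-smooth, and $1/\eta=1+\sigma^2\ell^2/(256\varepsilon_T^2)$. The variance is then at most $\sigma^2$, and $T/(2\eta)$ equals the stated budget. ∎

#### Proof of Corollary 2

*Part 1.* Let $p=2\log r/\log(1/\delta)\ge2$, so that $r^{1/p}=\delta^{-1/2}$. Let $m=\sum_i\sigma_iu_iv_i^\top$ be a compact SVD with nonincreasing $\sigma_i$. The Schatten-$p$ LMO at $m$ is $-\sum_iw_iu_iv_i^\top$, where $1\ge w_1\ge w_2\ge\dots\ge0$. Set $w_i=0$ beyond the rank and $\Pi_j=\sum_{i\le j}u_iu_i^\top$. This LMO then equals
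$$
-\sum_j(w_j-w_{j+1})\operatorname{polar}(\Pi_jm).
$$
The inputs $\Pi_jm$ are allowed by Definition 1. Using the inexact oracle on them causes a total error of at most $\delta$ in spectral norm, hence at most $\sqrt\delta\le2^{-1/2}$ in Schatten-$p$ norm.

Assumptions 2 and 3 hold in that norm with radius $R/\sqrt\delta$. Corollary 1 now gives $\beta=\Omega(1/p)$ and an absolute constant $c$.

*Part 2.* For the upper bound, apply case 3 of Corollary 1, for which $1/\beta=O_\delta(\log r)$. For the lower bound, apply Theorem 2 with $T=\lfloor(GR/(32\varepsilon))^{2/\bar\beta}\rfloor$. The assumed range of $\varepsilon$ ensures $B\le T\le B^B$.

*Part 3.* Each nonzero matrix $e_ie_i^\top g$ has rank one, so it is a multiple of its polar factor. Thus $g$ lies in the span of $r$ exact LMO outputs, and the Euclidean subgradient method is of Muon type. Its standard bound, with $\|g\|_F\le G$ and $\|x^*\|_F\le\sqrt rR$, gives the claim. ∎

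### A.4 Proof of Theorem 3

Integrals below are over the unit circle with normalized measure. For a sequence $(h^k)$ we write $h(z)=\sum_kh^kz^k$.

**Lemma 2.** *Let $\rho=1-1/K$ and $w=1-\rho z=|w|e^{i\psi}$, where $|z|=1$ and $|\psi|<\pi/2$. Then*
$$
|w|\ge\operatorname{Re}w\ge1/K,\qquad|1-z|\le2|w|,\qquad|w|\le2\cos\psi .
$$
*Moreover, any $h^1,\dots,h^K$ in an inner-product space satisfy*

$$
\int\frac{\|h(z)\|^2}{|w|^2}\ge\frac K3\Big\|\sum_kh^k\Big\|^2. \tag{9}
$$

*Proof.* The first bound is immediate. The second follows from $|1-z|\le|w|+1/K$, and the third from $|1-w|\le1$.

Let $e^0=0$ and $e^k=\rho e^{k-1}+h^k$. By Parseval's identity, the integral in (9) equals $\sum_{k<K}\|e^k\|^2+\|e^K\|^2/(1-\rho^2)$. Also, $\sum_kh^k=\frac1K\sum_{k<K}e^k+e^K$. Cauchy–Schwarz and $(K-1)/K^2+1-\rho^2\le3/K$ give (9). ∎

**Passing to frequencies.** Identify dual and primal vectors through the inner product $(\cdot,\cdot)$ of the norm. Extend it to complex vectors, linearly in its first argument. With $v^k=-s_k\hat d^k$, Assumption 5 reads $\|v^k-m^k\|\le\delta\|m^k\|$.

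For $k>K$, set $h^k=0$ and $v^k=m^k$, and continue both convolutions in (5). All sequences are square summable, and
$$
h(z)=w^{\beta/2}m(z),\qquad q(z)=-w^{-\beta/2}v(z).
$$
Put $\Sigma=(1-\delta^2)\|m(z)\|^2+\|v(z)\|^2$. Parseval's identity gives
$$
-\sum_{k\le K}\langle h^k,q^k\rangle=\int\operatorname{Re}\big[e^{i\beta\psi}(m(z),v(z))\big].
$$
Squaring and summing the error bounds gives
$$
\int\big[2\operatorname{Re}(m(z),v(z))-\Sigma\big]\ge0 .
$$

**Absorbing the errors.** Subtract $1/(2\delta)$ times the second integral from the first. Since $\Sigma\ge2\sqrt{1-\delta^2}\,\|m(z)\|\|v(z)\|$, the resulting integrand is at least
$$
\frac\Sigma{2\delta}\Big(1-\frac{|1-\delta e^{i\beta\psi}|}{\sqrt{1-\delta^2}}\Big)\ge\frac\Sigma{4\delta}\Big(1-\frac{|1-\delta e^{i\beta\psi}|^2}{1-\delta^2}\Big)=\frac{\Sigma\,(\cos\beta\psi-\delta)}{2(1-\delta^2)} .
$$
The middle step uses $1-x\ge(1-x^2)/2$.

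Because $x\cot x$ decreases, the ratio $\sin(\beta x)/\sin x$ increases on $(0,\pi/4]$. Hence $(1-\cos\beta\psi)/(1-\cos\psi)$ is at most its value at $\psi=\pi/2$, which is $1-\delta$. Equivalently, $\cos\beta\psi-\delta\ge(1-\delta)\cos\psi$. It follows that

$$
-\sum_{k\le K}\langle h^k,q^k\rangle\ge\int\cos\psi\,\Big(\frac{1-\delta}2\|m(z)\|^2+\frac14\|v(z)\|^2\Big). \tag{10}
$$

**Bounding the two terms.** By Lemma 2,
$$
\cos\psi\,\|m(z)\|^2=\frac{\operatorname{Re}w}{|w|^{1+\beta}}\|h(z)\|^2\ge K^{\beta-2}\frac{\|h(z)\|^2}{|w|^2},
$$
and
$$
\|(1-z)q(z)\|^2\le4|w|^{2-\beta}\|v(z)\|^2\le16\cos\psi\,\|v(z)\|^2 .
$$
By (9) and Parseval's identity, the right side of (10) is therefore at least
$$
\frac{1-\delta}{6K^{1-\beta}}\Big\|\sum_kh^k\Big\|_\star^2+\frac1{64}\sum_{k\le K}\|q^k-q^{k-1}\|^2 .
$$
This proves (1). ∎

### A.5 Proof of Theorem 4

Implied constants in this section depend only on $\delta$.

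For the upper bounds, combine Theorem 3 with Lemma 1. In part 1, take $K\asymp(LR^2/\varepsilon)^{1/(1+\beta)}$ and minibatches of size $b\asymp1+\sigma^2R^2/(\varepsilon^2K^\beta)$. In an inner-product norm, their variance is at most $\sigma^2/b$. In part 2, take $K\asymp(GR/\varepsilon)^{2/\beta}$.

For the lower bounds, let $x^0=0$, $\theta=\arcsin\delta$ and $\nu=1-\beta=2\theta/\pi$. Fix an integer $T\ge1$. We first construct a norm whose inexact LMO never reveals a new coordinate.

**Lemma 3.** *Write $(1-z)^{-\nu}=\sum_{j\ge0}c_jz^j$. Let $P$ be the upper triangular $T\times T$ matrix with $P_{ij}=c_{j-i}$ for $j\ge i$, and let $Q=(P+P^\top)/2$. Then $Q\succ0$ and $Q_{ii}=1$. With $\|a\|_Q^2=a^\top Qa$, the following hold.*

1. *For some $\delta'<\delta$ and all $a$, we have $\|\cos^2\theta\,Pa-Qa\|_{Q^{-1}}\le\delta'\|a\|_Q$.*
2. *For all $y$, we have $y_1^2+\sum_{i=2}^T(y_i-y_{i-1})^2\le5\|y\|_{Q^{-1}}^2$.*
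3. *The all-ones vector satisfies $\|\mathbf 1\|_{Q^{-1}}^2\le6T^\beta/\cos\theta$.*

*Proof.* Since $\nu<1$, the function $(1-\bar z)^{-\nu}$ is integrable on the circle. For complex $a$,

$$
a^*Pa=\int(1-\bar z)^{-\nu}|a(z)|^2 . \tag{11}
$$

The argument of the weight lies strictly between $-\theta$ and $\theta$ almost everywhere. Thus $Q\succ0$, and the skew part $Z=P-Q$ satisfies $|a^*Za|<\tan\theta\;a^*Qa$ for $a\ne0$. The matrix $Q^{-1/2}ZQ^{-1/2}$ is normal, so its operator norm is less than $\tan\theta$.

For real $a\ne0$ we have $a^\top Za=0$, and hence
$$
\|\cos^2\theta\,Pa-Qa\|_{Q^{-1}}^2=\sin^4\theta\,\|a\|_Q^2+\cos^4\theta\,\|Za\|_{Q^{-1}}^2<\sin^2\theta\,\|a\|_Q^2 .
$$
Compactness gives part 1.

If $a=\sum_{i\ge2}u_i(e_i-e_{i-1})$, then (11) gives $\|a\|_Q^2\le\int|1-z|^{2-\nu}|u(z)|^2\le4\|u\|_2^2$. By duality, the sum in part 2 is at most $4\|y\|_{Q^{-1}}^2$. Also $|y_1|\le\|y\|_{Q^{-1}}$, since $Q_{11}=c_0=1$.

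For part 3, use Lemma 2 with $K=T$. It gives $|1-z|^{-\nu}\ge\frac12T^{\nu-2}|w|^{-2}$. By (11) and (9),
$$
\|a\|_Q^2\ge\frac{\cos\theta}6\,T^{-\beta}\Big(\sum_ia_i\Big)^2 .
$$
Duality finishes the proof. ∎

**The hidden norm.** Let $U=[u_1,\dots,u_T]\in\mathbb R^{n\times T}$ have uniformly random orthonormal columns. Define
$$
\|x\|^2=\|U^\top x\|_{Q^{-1}}^2+\|x-UU^\top x\|_2^2 .
$$
The dual norm has $Q$ in place of $Q^{-1}$, so $\|u_i\|_\star=1$. Both norms are equivalent to the Euclidean norm, with constants depending only on $T$ and $\delta$.

We will choose $\lambda>0$ and then $\tau\in(0,\lambda/2]$ small enough in terms of $T$ and $\delta$ alone. Define the progress of a vector by
$$
\operatorname{prog}(y)=\max\{i:|\langle u_i,y\rangle|>\tau\|y\|_2\},\qquad\max\emptyset=0 .
$$

**The oracle.** Given $m\ne0$, let $a$ be $U^\top m$ with all entries after $\operatorname{prog}(m)$ set to zero. Let $b=m-Ua$. The oracle returns
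$$
s=\big(\|a\|_Q^2+\|b\|_2^2\big)^{1/2},\qquad\hat d=-\cos^2\theta\,(UPa+b)/s .
$$
Without the truncation we would have $s=\|m\|_\star$. Lemma 3 would then give Assumptions 1 and 5 with error $\max\{\delta',\delta^2\}<\delta$. Truncation changes $a$ and $b$ by at most $\sqrt T\tau\|m\|_2$, so both assumptions still hold for small $\tau$.

Since $P$ is upper triangular, the formula for the answer involves only $u_1,\dots,u_{\operatorname{prog}(m)}$.

**The smooth function.** Let $\xi_i=\langle u_i,x\rangle$, $\xi_0=1$ and $\phi(x)=\lambda\sqrt{1+\|x\|_2^2}$. With $\chi(t)=\max_{0\le s\le1/T}(st-s^2/2)$, define
$$
\begin{aligned}
F(x)&=\phi(x)+\sum_{i=1}^T\chi\big(\xi_{i-1}-\xi_i-\phi(x)\big)\\
&=\max_{s\in[0,1/T]^T}\Big\{\Big(1-\sum_is_i\Big)\phi(x)+\sum_is_i(\xi_{i-1}-\xi_i)-\frac{\|s\|_2^2}2\Big\}.
\end{aligned}
$$
The second form shows that $F$ is convex. We need four more properties.

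*Smoothness.* The derivative $\chi'$ takes values in $[0,1/T]$ and is $1$-Lipschitz. The function $\phi$ is $\lambda$-Lipschitz and $\lambda$-smooth in the Euclidean norm. For small $\lambda$, part 2 of Lemma 3 gives
$$
F(x+y)-F(x)-\langle\nabla F(x),y\rangle\le\frac\lambda2\|y\|_2^2+\frac12\big(\sqrt5\|y\|+\lambda\sqrt T\|y\|_2\big)^2\le3\|y\|^2 .
$$
Being convex, $F$ is therefore $6$-smooth.

*Minimizers.* We have $F\ge\phi$ and $F(U\mathbf 1)=\lambda\sqrt{1+T}$. A minimizer $x$ therefore exists and satisfies $\|x\|_2^2\le T$. Each of its $\chi$-terms is at most $\lambda\sqrt{1+T}$. As $\lambda\to0$, this forces $\xi_i\ge1-o(1)$ for all $i$, and so
$$
\|x-U\mathbf 1\|_2^2\le2T-2\sum_i\xi_i=o(1).
$$
For small $\lambda$, part 3 of Lemma 3 gives $\|x\|\le R_T:=(24T^\beta/\cos\theta)^{1/2}$.

*Gap.* If $\operatorname{prog}(x)<T$, then $\xi_T\le\phi(x)\le F(x)$. Taking all $s_i=1/T$ gives $F(x)\ge(\frac12-\xi_T)/T$, and hence $F(x)\ge1/(4T)$. For small $\lambda$, it follows that $F(x)-\min F\ge1/(8T)$.

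*Stochastic gradients.* Let $j=\operatorname{prog}(x)$. The terms with $i\ge j+2$ vanish near $x$, because $2\tau\|x\|_2<\phi(x)$. The gradient of term $j+1$, if present, has dual norm at most $3/T$ for small $\lambda$. Multiply it by $\zeta/\eta$, where $\zeta$ is an independent Bernoulli variable with mean $\eta$. The resulting gradient is unbiased, with variance at most $9(1/\eta-1)/T^2$. Its formula involves only $u_1,\dots,u_{j+\zeta}$.

**The Lipschitz function.** Define
$$
\tilde F(x)=\max\Big\{0,\ \max_{i\le T}\big[1-\xi_i+(T+1-i)\phi(x)\big]\Big\}.
$$
This function is convex. For small $\lambda$ it is $2$-Lipschitz and vanishes at $2U\mathbf 1$, a point of norm at most $R_T$.

If $j=\operatorname{prog}(x)<T$, then $\tilde F(x)\ge1$, and term $j+1$ strictly exceeds all later terms. The gradient of the first active term therefore involves only $u_1,\dots,u_{j+1}$. For this function we take $\eta=1$.

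**Progress.** Suppose an algorithm uses $N\le T/(4\eta)$ gradients and at most $N'$ LMO calls. By adding dummy calls, we may assume it makes exactly $N'$ LMO calls before each gradient and before its output. Treat the output as a final query, so there are $(N+1)(N'+1)$ queries.

Condition on the algorithm's random seed and on the coins. Let $k_t$ be the number of successes before query $t$, capped at $T$.

Consider an auxiliary run in which the maximum defining $\operatorname{prog}$ at query $t$ is restricted to $i\le k_t$. Answers are computed from the formulas above with this value $j$, omitting all terms beyond $j+1$. By induction, the $t$-th query $y_t$ of this run is a function of $u_1,\dots,u_{k_t}$.

Given these columns, each later $u_i$ is uniform on the unit sphere of their orthogonal complement. Chebyshev's inequality gives
$$
\mathbb P\big(|\langle u_i,y_t\rangle|>\tau\|y_t\|_2\big)\le\frac1{\tau^2(n-T)}\qquad(i>k_t).
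$$
Choose $n\ge T+4T(N+1)(N'+1)/\tau^2$. With probability at least $3/4$, none of these events occurs, and then the auxiliary and true runs coincide.

By Markov's inequality, fewer than $T$ coins succeed with probability at least $3/4$. So the output has progress less than $T$ with probability at least $1/2$. Averaging over $U$, some fixed $U$ gives expected error at least $1/(16T)$ on $F$. Likewise, some fixed $U$ gives expected error at least $1/2$ on $\tilde F$.

**Scaling.** Put $\ell=R/R_T$. For part 1, take $f(x)=\frac16L\ell^2F(x/\ell)$. The expected error is at least
$$
\varepsilon_T=\frac{L\ell^2}{96T}=\frac{LR^2\cos\theta}{2304\,T^{1+\beta}} .
$$
Let $T$ be the largest integer with $\varepsilon_T>\varepsilon$. Then $T\asymp(LR^2/\varepsilon)^{1/(1+\beta)}$ and $\varepsilon_T\le4\varepsilon$. The choice $1/\eta=1+\big(\sigma\ell/(48\varepsilon_T)\big)^2$ makes the variance at most $\sigma^2$. Every successful algorithm therefore needs
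$$
N>\frac T{4\eta}\asymp T+\frac{\sigma^2R^2}{\varepsilon^2}\,T^{1-\beta},
$$
which is the bound in part 1.

For part 2, take $f(x)=\frac12G\ell\tilde F(x/\ell)$. If $N\le T/4$, the expected error is at least $G\ell/4\asymp GR\,T^{-\beta/2}$. Choosing the largest $T$ for which this exceeds $\varepsilon$ gives $N=\Omega\big((GR/\varepsilon)^{2/\beta}\big)$. ∎
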